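\documentclass[11pt,a4paper]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algpseudocode}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Enriched orthant-based methods without step-size or matrix bounds]{Convergence of enriched orthant-based methods for nonconvex $\ell_1$-optimization without step-size or matrix bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49M15, 65K05, 90C26, 90C53}

\begin{abstract}
The convergence theorem of De los Reyes, Loayza and Merino for their orthant-wise enriched second-order method assumes that the step sizes stay away from zero and that the quasi-Newton matrices and their inverses are uniformly bounded. We remove both hypotheses. With a corrected line-search test, it suffices that two computable inequalities hold in a positive fraction of the iterations, and a damped BFGS update guarantees this without restarts. Under the {\L}ojasiewicz inequality the whole sequence converges to a stationary point, at the rates known for the proximal gradient method. Without that inequality, an $\varepsilon$-stationary point is reached in $O(\varepsilon^{-2})$ iterations. The results hold in $L^2$ spaces, with no explicit dependence on the dimension, and cover inexact Krylov solves. We also prove a version for merely continuously differentiable data, and show that the line search does need correcting.
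\end{abstract}

\maketitle

\section{Introduction}

Cost functions containing an $\ell_1$-term are a standard way of obtaining sparse solutions in statistics, imaging and optimal control. Orthant-based methods, which go back to Andrew and Gao \cite{AG}, treat them at the price of one linear system per iteration: a sign pattern is predicted, a Newton-type direction is computed, and the trial points are projected onto the predicted orthant. The method OESOM of De los Reyes, Loayza and Merino \cite{DLM} also adds to the system matrix the generalized Hessian of a Huber approximation of the $\ell_1$-norm.

The main result of \cite{DLM}, its Theorem 2, asserts convergence of the iterates to a stationary point under four assumptions:
\begin{enumerate}[(H1)]
\item the smooth part has a Lipschitz gradient and the cost is coercive;
\item the step sizes are bounded away from zero;
\item the spectra of the Hessian approximations lie in a fixed interval $[\hat c,\hat C]\subset(0,\infty)$;
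\item the cost satisfies a {\L}ojasiewicz inequality.
\end{enumerate}
Hypotheses (H2) and (H3) concern the output of the algorithm and cannot be checked beforehand. The sequel \cite{DM} states convergence rates, but keeps (H3) and relies on a uniform decrease estimate that plays the role of (H2).

Arbitrarily small steps are a recognized obstacle in the analysis of orthant-based methods \cite[Section 5.3]{BNO}. One remedy is to fall back on proximal gradient steps \cite{GY,KNOW}. Another, due to Bertsekas \cite{Ber}, is to decouple the nearly active variables from the Newton system. Along this line, Wu and Xie obtain an $O(\varepsilon^{-2})$ bound for a scaled stationarity measure under bound constraints \cite{WX1}. For $\ell_1$-problems with bounded Hessian approximations they prove stationarity of accumulation points and fast local convergence \cite{WX2}. Among methods built on proximal steps, the recent whole-sequence analysis in \cite{DDK} works with bounded matrices. Unbounded matrices are admitted in the complexity analysis of \cite{DHO}, and BFGS updates are combined with {\L}ojasiewicz theory in the trust-region method of \cite{OM}.

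This paper shows that the enriched method needs neither a fallback step nor a decoupled system, and that (H2) and (H3) can be dropped together. We assume only that a positive fraction of the directions satisfy two scalar inequalities. The other iterations may use arbitrary positive definite matrices and may occur in arbitrarily long runs. Under this assumption we prove a complexity bound, convergence of the whole sequence, and rates for every {\L}ojasiewicz exponent (Theorem \ref{T:main}). A damped BFGS update satisfies the assumption automatically (Theorem \ref{T:bfgs}), so that only (H1) and (H4) remain (Corollary \ref{C:bfgs}). The analysis includes inexact solves, whose theory was left open in \cite{DLM}. It is carried out in $L^2$, so it applies to sparse control problems before discretization. If all directions satisfy the two inequalities, Lipschitz continuity of the gradient can be dropped as well (Theorem \ref{T:C1}).

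The main tool is a potential that measures the part of the pseudo-gradient pushing nonzero components towards zero. A step along a good direction is either long, or it sets to zero a fixed share of this potential. This yields an amortized substitute for the relative error condition of \cite{ABS}. The bookkeeping is similar in spirit to the counting of drop steps in Frank--Wolfe methods \cite{LJ}, although no components are counted here.

Our algorithm differs from that of \cite{DLM} in the acceptance test of the line search and, in the BFGS version, in a safeguard on the secant pair. A change of the test is unavoidable: with the original one, the method can cycle although (H1)--(H4) hold.

Section 2 describes the algorithm and Section 3 contains the convergence analysis. Section 4 verifies our assumption for bounded and for BFGS matrices. Section 5 gives an application and two counterexamples.

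\subsection{Problem formulation}
Let $(X,\nu)$ be a finite measure space and let $H=L^2(X,\nu)$, with inner product $\ip{\cdot}{\cdot}$ and norm $\norm{\cdot}$. Pointwise relations are understood almost everywhere, and $t^\pm=\max\{\pm t,0\}$. Given $\beta>0$ and a continuously Fr\'echet differentiable $f:H\to\reals$, we consider
\begin{equation}\tag{\bf P}
\min_{x\in H}\ \varphi(x):=f(x)+\beta\norm{x}_1,\qquad \norm{x}_1=\int_X|x|\,d\nu .
\end{equation}
The counting measure on $\{1,\dots,m\}$ gives the setting $H=\reals^m$ of \cite{DLM}. We write $\partial\varphi=\nabla f+\beta\,\partial\norm{\cdot}_1$ and call $x$ stationary if $0\in\partial\varphi(x)$. The starting point is denoted by $x^0$.

\begin{assumption}\label{A:f}\hfill
\begin{enumerate}[(i)]
\item $\nabla f$ is Lipschitz continuous on bounded sets.
\item The level set $\mathcal L=\{x:\varphi(x)\le\varphi(x^0)\}$ is bounded.
\item There is $G\ge0$ such that $\sign(x)\nabla f(x)\le G(1+|x|)$ pointwise, for all $x\in\mathcal L$.
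\end{enumerate}
\end{assumption}

In $\reals^m$, condition (iii) follows from (ii), so (H1) implies Assumption \ref{A:f}.

\section{The orthant-wise enriched method}

As in \cite{AG,DLM}, the orthant direction and the pseudo-gradient at $x$ are defined pointwise by
\[
z(x)=\begin{cases}\sign x&\text{if }x\ne0,\\ -\sign\nabla f(x)&\text{if }x=0,\ |\nabla f(x)|>\beta,\\0&\text{otherwise,}\end{cases}
\qquad
g(x)=\begin{cases}\nabla f(x)+\beta z(x)&\text{if }z(x)\neq0,\\0&\text{otherwise.}\end{cases}
\]
Since $g(x)$ is the element of least norm of $\partial\varphi(x)$, we have $\norm{g(x)}=\operatorname{dist}(0,\partial\varphi(x))$. This function of $x$ is lower semicontinuous, because the graph of $\partial\varphi$ is sequentially closed in the strong--weak topology.

At the iterate $x^k$ we write $z^k=z(x^k)$ and $g^k=g(x^k)$. For a fixed Huber parameter $\gamma>0$, the enriched operator is
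\[
M^k=B^k+\beta\gamma\,\one_{J_k},\qquad J_k=\{|x^k|\le1/\gamma\},
\]
where the indicator acts by multiplication. The operator $B^k$ is bounded, self-adjoint and coercive, with constants that may depend on $k$. We choose a closed subspace $W_k$ containing $g^k$ and set
\begin{equation}\label{e:dir}
d^k=\operatorname*{argmin}_{d\in W_k}\ \ip{g^k}{d}+\tfrac12\ip{d}{M^kd}.
\end{equation}
This covers the three directions used in \cite{DLM}. The choice $W_k=H$ gives $M^kd^k=-g^k$. The choice $W_k=\{d:d=0\text{ where }z^k=0\}$ gives the reduced direction. A Krylov space generated by $M^k$ and $g^k$ gives the inexact direction produced by Arnoldi's method, or by conjugate gradients, started at zero. In all cases, if $g^k\ne0$,
\begin{equation}\label{e:a}
a_k:=-\ip{g^k}{d^k}=\ip{d^k}{B^kd^k}+\beta\gamma\norm{d^k\one_{J_k}}^2>0 .
\end{equation}

The projection $\mathcal P_k(y)$ equals $y$ where $\sign y=z^k$ and vanishes elsewhere. Put
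\[
\delta^k(s)=\mathcal P_k(x^k+sd^k)-x^k .
\]
Fix $0<\sigma<\rho<1$ and $\tau>0$. A step size $s$ is accepted if
\begin{equation}\label{e:ls}
\varphi(x^k+\delta^k(s))\le\varphi(x^k)+\sigma\ell_k(s)-\tau\norm{\delta^k(s)}^2,
\end{equation}
where $\ell_k$ is given by one of the rules
\[
\text{(L1)}\quad \ell_k(s)=\min\{0,\ip{g^k}{\delta^k(s)}\},\qquad\qquad
\text{(L2)}\quad \ell_k(s)=-sa_k .
\]
Rule (L1) is a safeguarded form of the test in \cite{AG,DLM}. The slope in (L2) is the one used in \cite[Algorithm 2]{WX1}. Unless stated otherwise, either rule may be used.

\begin{algorithm}[ht]
\caption{Orthant-wise enriched method with backtracking}\label{alg}
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
\State Stop if $g^k=0$.
\State Choose $B^k$ and $W_k$, and compute $d^k$ from \eqref{e:dir}.
\State Let $s_k$ be the first of $1,\rho,\rho^2,\dots$ that satisfies \eqref{e:ls}.
\State Set $\delta^k=\delta^k(s_k)$ and $x^{k+1}=x^k+\delta^k$.
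\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm can stop only at a stationary point, so from now on we assume $g^k\ne0$ for all $k$.

\section{Convergence Analysis}

We call a number $\Lambda\ge1$ \emph{admissible} if
\[
\eta:=1-\sigma-(1-\rho)\Lambda>0 .
\]
For example, $\Lambda=\sqrt2$ is admissible when $\rho=1/2$ and $\sigma\le1/4$. Given $\hat c>0$, iteration $k$ is \emph{$(\hat c,\Lambda)$-regular} if
\begin{equation}\label{e:reg}
\hat c\,\norm{d^k}^2\le a_k\qquad\text{and}\qquad\norm{g^k}^2\le\Lambda^2\beta\gamma\,a_k .
\end{equation}
Throughout this section $\hat c$ and an admissible $\Lambda$ are fixed. We put $\chi_k=1$ if iteration $k$ is regular and $\chi_k=0$ otherwise, and we set
\[
q=\frac{\eta}{2\Lambda}\in(0,1),\qquad c=\frac{q^2}{2}.
\]
The following condition replaces both (H2) and (H3).

\begin{assumption}\label{A:dens}
There are $\omega>0$ and $N_0\ge1$ such that $\sum_{k<N}\chi_k\ge\omega N$ for all $N\ge N_0$.
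\end{assumption}

The potential mentioned in the introduction is $V_k$, defined by
\[
v^k=(z^kg^k)^+,\qquad V_k=\norm{v^k}\le\norm{g^k}.
\]
Note that $v^k=0$ where $x^k=0$. We also put $K_k=\{x^{k+1}=0\}$ and
\[
R_k(s)=f(x^k+\delta^k(s))-f(x^k)-\ip{\nabla f(x^k)}{\delta^k(s)},\qquad
Q_k(s)=\frac{|R_k(s)|+\tau\norm{\delta^k(s)}^2}{1-\sigma}.
\]
In proofs that concern a single iteration we often omit the index $k$.

\begin{lemma}\label{L:geom}
The function $|\delta^k(s)|$ is pointwise nondecreasing in $s>0$ and bounded by $s|d^k|$. Moreover,
\begin{align}
\varphi(x^k+\delta^k(s))-\varphi(x^k)&=\ip{g^k}{\delta^k(s)}+R_k(s),\label{e:exp}\\
\ip{g^k}{\delta^k(s)}&\le-sa_k+\int_Xv^k\,(-sz^kd^k-|x^k|)^+\,d\nu .\label{e:loss}
\end{align}
The test \eqref{e:ls} holds whenever
\begin{equation}\label{e:acc}
\ip{g^k}{\delta^k(s)}+Q_k(s)\le-\sigma sa_k .
\end{equation}
The line search terminates, $\delta^k\ne0$, and
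\begin{equation}\label{e:V}
V_{k+1}\le\norm{v^k\one_{X\setminus K_k}}+\norm{\nabla f(x^{k+1})-\nabla f(x^k)} .
\end{equation}
\end{lemma}

\begin{proof}
Where $z=0$ we have $x=g=\delta(s)=0$. Where $z\neq0$ we have $zx=|x|$ and $\mathcal P(y)=z(zy)^+$, so
\[
z\delta(s)=\max\{szd,-|x|\}=szd+(-szd-|x|)^+ .
\]
This gives the first sentence. Multiplying by $zg$, using $zg\le v$ in the last term, and integrating gives \eqref{e:loss}. Identity \eqref{e:exp} follows from $|x+\delta(s)|-|x|=z\delta(s)$, as in \cite[Lemma 1]{DLM}.

Suppose that \eqref{e:acc} holds. For (L2), the test follows from \eqref{e:exp} and $R(s)+\tau\norm{\delta(s)}^2\le Q(s)$. For (L1), we have $\ip{g}{\delta(s)}\le-Q(s)\le0$, and therefore
\[
(1-\sigma)\ip{g}{\delta(s)}+R(s)+\tau\norm{\delta(s)}^2\le0,
\]
which is \eqref{e:ls}.

The integral in \eqref{e:loss} is at most $s\int_{\{0<|x|<s|d|\}}v|d|\,d\nu$, which is $o(s)$ as $s\downarrow0$ by dominated convergence. Also $Q(s)=o(s)$. Hence \eqref{e:acc} holds for all small $s$, and the line search terminates. In particular $\delta(s)\neq0$ for small $s$, and by monotonicity for all $s>0$.

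Finally, $v^{k+1}=0$ on $K_k$. Outside $K_k$ we have $z^{k+1}=z^k\ne0$, and so
\[
v^{k+1}=(z^k\nabla f(x^{k+1})+\beta)^+\le v^k+|\nabla f(x^{k+1})-\nabla f(x^k)| .
\]
This proves \eqref{e:V}.
\end{proof}

The next lemma is where the Huber term is used. Define
\[
E_k(s)=\{1/\gamma<|x^k|<s|d^k|\},\qquad e_k(s)=\int_{E_k(s)}v^k|d^k|\,d\nu+\frac{Q_k(s)}{s}.
\]

\begin{lemma}\label{L:alt}
Let iteration $k$ be regular.
\begin{enumerate}[(a)]
\item If $\norm{v^k\one_{K_k}}>q\norm{g^k}$, then $V_{k+1}\le V_k-c\norm{g^k}+\norm{\nabla f(x^{k+1})-\nabla f(x^k)}$.
\item If $\norm{v^k\one_{K_k}}\le q\norm{g^k}$, then \eqref{e:acc} holds for every $s\in(0,s_k/\rho]$ with $e_k(s)\le\eta a_k/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (a),
\[
V_k-\norm{v\one_{X\setminus K}}=\frac{\norm{v\one_K}^2}{V_k+\norm{v\one_{X\setminus K}}}\ge\frac{q^2\norm g^2}{2\norm g}=c\norm g,
\]
and we conclude with \eqref{e:V}.

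In case (b), let $s\le s_k/\rho$ and $w=(-szd-|x|)^+$. Everywhere $w\le s|d|$, and $w=0$ outside $J\cup E(s)$. At a point outside $K$ with $w>0$, the direction points towards zero and the accepted step does not reach zero. At such a point $|x|>s_k|d|\ge\rho s|d|$, so that $w\le(1-\rho)s|d|$.

By \eqref{e:a} and \eqref{e:reg} we have $\norm g\,\norm{d\one_J}\le\Lambda a$. Splitting $J$ into $J\setminus K$ and $J\cap K$, we obtain
\[
\int_Jvw\,d\nu\le s\big((1-\rho)\norm g+\norm{v\one_K}\big)\norm{d\one_J}\le s\Big((1-\rho)\Lambda+\frac\eta2\Big)a=s\Big(1-\sigma-\frac\eta2\Big)a .
\]
Now \eqref{e:loss} gives $\ip g{\delta(s)}+Q(s)\le-\sigma sa+s\,(e(s)-\eta a/2)$.
\end{proof}

\begin{proposition}\label{P:amort}
Under Assumption \ref{A:f} there is a constant $C$, given in \eqref{e:C}, such that
\begin{equation}\label{e:amort}
V_{k+1}+c\,\chi_k\norm{g^k}\le V_k+C\norm{\delta^k}\qquad\text{for all }k .
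\end{equation}
\end{proposition}

\begin{proof}
All iterates lie in $\mathcal L$, and $\bar g=\sup_{x\in\mathcal L}\norm{g(x)}$ is finite. Let $L$ be a Lipschitz constant of $\nabla f$ on a ball containing all points within distance $\bar g/\hat c$ of $\mathcal L$. Set
\begin{equation}\label{e:C}
L_1=(\beta+G)\gamma+G+\frac{L/2+\tau}{1-\sigma},\qquad
\bar s=\min\Big\{1,\frac{\eta\hat c}{2L_1}\Big\},\qquad
C=L+\frac{c\Lambda^2\beta\gamma}{\sigma\rho\bar s}.
\end{equation}
By \eqref{e:V}, every iteration satisfies $V_{k+1}\le V_k+L\norm{\delta^k}$. This settles the case $\chi_k=0$. If Lemma \ref{L:alt}(a) applies, \eqref{e:amort} is immediate as well.

It remains to treat a regular iteration in case (b). From $\hat c\norm d^2\le a\le\norm g\norm d$ we get $\norm d\le\bar g/\hat c$. Hence $|R(s)|\le Ls^2\norm d^2/2$ for $s\le1$. On $E(s)$, Assumption \ref{A:f}(iii) gives
\[
v\le\beta+G+G|x|\le\big((\beta+G)\gamma+G\big)|x|\le\big((\beta+G)\gamma+G\big)s|d| .
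\]
Thus $e(s)\le L_1s\norm d^2\le\eta a/2$ for $s\le\bar s$. By Lemma \ref{L:alt}(b), inequality \eqref{e:acc} holds for all $s\le\min\{\bar s,s_k/\rho\}$.

If $s_k<\rho\bar s$, the earlier trial step $s_k/\rho$ would have been accepted. So $s_k\ge\rho\bar s$. The monotonicity of $|\delta(s)|$, inequality \eqref{e:acc} at $s=\rho\bar s$, and \eqref{e:reg} now give
\[
\norm g\,\norm{\delta^k}\ge\norm g\,\norm{\delta(\rho\bar s)}\ge\sigma\rho\bar s\,a\ge\frac{\sigma\rho\bar s}{\Lambda^2\beta\gamma}\norm g^2 .
\]
Hence $c\norm g\le(C-L)\norm{\delta^k}$. Adding $V_{k+1}\le V_k+L\norm{\delta^k}$ proves \eqref{e:amort}.
\end{proof}

For the convergence of the iterates we use a one-sided form of (H4).

\begin{assumption}\label{A:KL}
For every $\xi\ge\inf\varphi$ there are $\kappa,\zeta>0$ and $\theta\in[0,1)$ such that
\[
\kappa(\varphi(x)-\xi)^\theta\le\norm{g(x)}\qquad\text{for all $x\in\mathcal L$ with }\xi<\varphi(x)\le\xi+\zeta .
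\]
\end{assumption}

In $\reals^m$, with $\mathcal L$ bounded, this holds whenever $f$ is real analytic or semialgebraic, by the {\L}ojasiewicz inequality for continuous subanalytic functions \cite{BDL} and compactness.

\begin{theorem}\label{T:main}
Let Assumptions \ref{A:f} and \ref{A:dens} hold.
\begin{enumerate}[(i)]
\item For all $N\ge N_0$,
\[
\min_{k<N}\operatorname{dist}(0,\partial\varphi(x^k))\le\frac{\norm{g^0}}{c\,\omega N}+\frac{C}{c\,\omega}\sqrt{\frac{\varphi(x^0)-\inf\varphi}{\tau N}} .
\]
\item If Assumption \ref{A:KL} also holds, then $\sum_k\norm{x^{k+1}-x^k}<\infty$, the iterates converge in norm to a stationary point $\bar x$, and $g^k\to0$.
\item In the situation of (ii), let $\theta$ be the exponent for $\xi=\varphi(\bar x)$. If $\theta\le1/2$, then $\varphi(x^k)$ and $x^k$ converge R-linearly. If $\theta>1/2$, then
\[
\varphi(x^k)-\varphi(\bar x)=O\big(k^{-\frac1{2\theta-1}}\big),\qquad\norm{x^k-\bar x}=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big).
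\]
\end{enumerate}
\end{theorem}

\begin{proof}
The cost is bounded on $\mathcal L$, so $\varphi(x^k)$ decreases to a finite limit $\xi$. Put $r_k=\varphi(x^k)-\xi$. By \eqref{e:ls} and Lemma \ref{L:geom},
\begin{equation}\label{e:dec}
0<\tau\norm{\delta^k}^2\le r_k-r_{k+1}.
\end{equation}
Summing \eqref{e:amort} and applying the Cauchy--Schwarz inequality gives
\[
c\sum_{k<N}\chi_k\norm{g^k}\le V_0+C\sqrt{Nr_0/\tau}.
\]
This proves (i). Since no $g^k$ vanishes, it also shows that $\liminf\norm{g^k}=0$.

\emph{Decay of the cost.} Take $\kappa,\zeta,\theta$ from Assumption \ref{A:KL}, and choose $j$ with $r_j\le\min\{1,\zeta\}$. Replacing $\theta$ by $\max\{\theta,1/2\}$, we have $\theta\ge1/2$ and $\kappa r_k^\theta\le\norm{g^k}$ for all $k\ge j$. Define
\[
U_k=V_k+\kappa r_k^\theta,\qquad\text{so that}\qquad0<\kappa r_k^\theta\le U_k\le2\norm{g^k}\quad(k\ge j).
\]
With $C_1=C/(\kappa\sqrt\tau)$, inequalities \eqref{e:amort} and \eqref{e:dec} yield
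\begin{equation}\label{e:U}
U_{k+1}\le U_k-c\chi_k\norm{g^k}+C\norm{\delta^k}
\le U_k\exp\bigg(-\frac c2\chi_k+C_1\sqrt{\frac{r_k-r_{k+1}}{r_k^{2\theta}}}\bigg).
\end{equation}
Define $\bar r\ge r_j$ by $\kappa\bar r^{\,\theta}=U_j$, and let $I_N=\int_{r_N}^{\bar r}t^{-2\theta}\,dt$ for $N>j$. Then
\[
\sum_{k=j}^{N-1}\frac{r_k-r_{k+1}}{r_k^{2\theta}}\le I_N,\qquad
\ln\frac{U_j}{U_N}\le\theta\ln\frac{\bar r}{r_N}\le\theta\,\bar r^{\,2\theta-1}I_N .
\]
We take logarithms in \eqref{e:U}, sum over $j\le k<N$, and use the Cauchy--Schwarz inequality and Assumption \ref{A:dens}. For $N>j$ with $N\ge N_0$ this gives
\begin{equation}\label{e:I}
\frac c2(\omega N-j)\le\theta\,\bar r^{\,2\theta-1}I_N+C_1\sqrt{NI_N}.
\end{equation}
Dividing by $N$, we see that $I_N\ge bN$ for some $b>0$ and all large $N$. If $\theta=1/2$, this reads $r_N\le\bar r\exp(-bN)$. If $\theta>1/2$, then $I_N\le r_N^{1-2\theta}/(2\theta-1)$, and hence $r_N=O(N^{-1/(2\theta-1)})$.

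\emph{Length of the sequence.} If $\theta=1/2$, then $\norm{\delta^k}\le\sqrt{r_k/\tau}$ decays geometrically. If $\theta>1/2$, then \eqref{e:dec} gives
\[
\sum_{k=N}^{2N-1}\norm{\delta^k}\le\sqrt{Nr_N/\tau}=O\big(N^{-\frac{1-\theta}{2\theta-1}}\big).
\]
Adding these bounds for $N,2N,4N,\dots$ gives the same order for $\sum_{k\ge N}\norm{\delta^k}$. In both cases the sequence has finite length and converges at the stated rate to some $\bar x$ with $\varphi(\bar x)=\xi$.

\emph{Stationarity.} Since $\liminf\norm{g^k}=0$, lower semicontinuity shows that $\bar x$ is stationary. In particular $|\nabla f(\bar x)|\le\beta$. By \eqref{e:amort},
\[
V_k\le\norm{g^i}+C\sum_{n\ge i}\norm{\delta^n}\qquad\text{for }k\ge i,
\]
and therefore $V_k\to0$. Finally,
\[
|g^k|-v^k=(z^kg^k)^-\le(|\nabla f(x^k)|-\beta)^+\le|\nabla f(x^k)-\nabla f(\bar x)|,
\]
so $g^k\to0$.
\end{proof}

\begin{remark}
The exponents in (iii) are the classical ones for proximal methods \cite{AB}. In $\reals^m$, the convergence $g^k\to0$ also gives finite identification. Indeed, $x_i^k\ne0$ implies $|g^k_i|\ge\beta-|\nabla_if(x^k)|$. Hence every component with $|\nabla_if(\bar x)|<\beta$ is exactly zero for all large $k$.
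\end{remark}

If every iteration is regular, Assumption \ref{A:f} is not needed. Recall that $\varphi$ has the Kurdyka--{\L}ojasiewicz (KL) property at $\bar x$ if there are a ball $\mathcal U$ centered at $\bar x$, a number $\zeta>0$, and a continuous concave function $\psi:[0,\zeta)\to[0,\infty)$, with $\psi(0)=0$ and of class $C^1$ on $(0,\zeta)$, such that
\[
\psi'(\varphi(x)-\varphi(\bar x))\,\norm{g(x)}\ge1\qquad\text{for $x\in\mathcal U$ with }0<\varphi(x)-\varphi(\bar x)<\zeta .
\]

\begin{theorem}\label{T:C1}
Let $f$ be merely continuously differentiable. Suppose that rule (L2) is used and that all but finitely many iterations are regular. Then every accumulation point $\bar x$ of $(x^k)$ in the norm topology is stationary. If $\varphi$ has the KL property at $\bar x$, then the sequence has finite length, $x^k\to\bar x$ and $g^k\to0$.
\end{theorem}

\begin{proof}
We may assume that all iterations are regular. The numbers $r_k=\varphi(x^k)-\varphi(\bar x)$ decrease strictly to zero. By \eqref{e:ls} and \eqref{e:reg},
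\begin{equation}\label{e:strong}
r_k-r_{k+1}\ge\sigma s_ka_k\ge c_0\norm{g^k}\norm{\delta^k},\qquad c_0=\frac{\sigma\sqrt{\hat c}}{\Lambda\sqrt{\beta\gamma}} .
\end{equation}

Suppose first that the KL property holds at $\bar x$. Finite length follows by the argument of \cite{AMA}. If $x^k\in\mathcal U$ and $r_k<\zeta$, concavity and \eqref{e:strong} give $c_0\norm{\delta^k}\le\psi(r_k)-\psi(r_{k+1})$. Choose $j$ such that $r_j<\zeta$ and $\norm{x^j-\bar x}+\psi(r_j)/c_0$ is smaller than the radius of $\mathcal U$. By induction, all later iterates stay in $\mathcal U$ and $\sum_{k\ge j}\norm{\delta^k}\le\psi(r_j)/c_0$. Thus $x^k\to\bar x$. In particular, $(g^k)$ and $(d^k)$ are bounded.

Fix $\varepsilon>0$. We claim that case (a) of Lemma \ref{L:alt} applies for all large $k$ with $\norm{g^k}\ge\varepsilon$. Otherwise case (b) applies along a subsequence on which $a_k\ge\varepsilon^2/(\Lambda^2\beta\gamma)$. By \eqref{e:strong}, $t_k=s_k/\rho\to0$ along this subsequence. Continuity of $\nabla f$ at $\bar x$ then gives $Q_k(t_k)/t_k\to0$. Moreover,
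\[
\nu(E_k(t_k))\le\gamma^2t_k^2\norm{d^k}^2\to0,\qquad v^k\le|\nabla f(\bar x)|+\beta+|\nabla f(x^k)-\nabla f(\bar x)|,
\]
so $\norm{v^k\one_{E_k(t_k)}}\to0$. Hence $e_k(t_k)\to0$. By Lemma \ref{L:alt}(b), the rejected trial step $t_k$ satisfies \eqref{e:acc} for large $k$. This contradiction proves the claim.

Consequently, for all large $k$, either
\[
\norm{g^k}\ge\varepsilon,\qquad q\norm{g^k}\le V_k,\qquad V_{k+1}\le V_k-c\varepsilon/2,
\]
or else $\norm{g^k}<\varepsilon$ and, by \eqref{e:V}, $V_{k+1}\le2\varepsilon$. The first alternative cannot hold forever. Once the second has occurred, $V_k\le2\varepsilon$ for all later $k$, and therefore $\norm{g^k}\le2\varepsilon/q$. Thus $g^k\to0$, and $\bar x$ is stationary.

Finally, suppose that an accumulation point $\bar x$ is not stationary. By lower semicontinuity, $\norm{g(\cdot)}$ is bounded away from zero near $\bar x$, so the KL property holds at $\bar x$ with a linear $\psi$. The first part then shows that $\bar x$ is stationary, a contradiction.
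\end{proof}

\section{Bounded matrices and the damped BFGS update}

We first consider matrices as in (H3).

\begin{proposition}\label{P:bdd}
Suppose that $\hat cI\preceq B^k\preceq\hat CI$ and
\begin{equation}\label{e:gamma}
\hat C<\bigg(\Big(\frac{1-\sigma}{1-\rho}\Big)^2-1\bigg)\beta\gamma .
\end{equation}
Then $\Lambda=(1+\hat C/(\beta\gamma))^{1/2}$ is admissible and iteration $k$ is $(\hat c,\Lambda)$-regular, for every choice of $W_k$.
\end{proposition}

\begin{proof}
Admissibility is equivalent to \eqref{e:gamma}. The first inequality in \eqref{e:reg} follows from \eqref{e:a}. The minimum value in \eqref{e:dir} is $-a_k/2$. Comparing it with the value at $-g^k/(\hat C+\beta\gamma)\in W_k$ gives $a_k\ge\norm{g^k}^2/(\hat C+\beta\gamma)$, which is the second inequality.
\end{proof}

For $\rho=1/2$ and $\sigma\le1/4$, condition \eqref{e:gamma} holds as soon as $\beta\gamma\ge\hat C$. It makes explicit the requirement in the proofs of \cite{DLM} that $\gamma$ be large. Under (H3) and \eqref{e:gamma} every iteration is regular, even if the Krylov solver is stopped after an arbitrary positive number of steps.

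We now remove (H3). Fix $\hat c_0>0$, an admissible $\Lambda>1$, a tolerance $\iota\in[0,1)$, and numbers $0<\varepsilon_1\le\lambda\le\varepsilon_2$ such that
\begin{equation}\label{e:par}
\lambda+\varepsilon_2<C_*:=\big((1-\iota)^2\Lambda^2-1\big)\beta\gamma .
\end{equation}
Such parameters exist for every $\gamma>0$, and their choice needs no knowledge of $f$. We require the directions \eqref{e:dir} to satisfy
\begin{equation}\label{e:res}
\norm{M^kd^k}\ge(1-\iota)\norm{g^k}.
\end{equation}
This holds with $\iota=0$ for the full and the reduced direction. For a Krylov direction it follows from the stopping rule $\norm{M^kd^k+g^k}\le\iota\norm{g^k}$.

Let $B^0=\lambda I$. After iteration $k$, set
\begin{equation}\label{e:pair}
\begin{gathered}
p^k=\begin{cases}x^{k+1}-x^k&\text{if iteration $k$ is $(\hat c_0,\Lambda)$-regular},\\ s_kd^k&\text{otherwise},\end{cases}\\
y^k=(1-t)\big(\nabla f(x^k+p^k)-\nabla f(x^k)\big)+t\lambda p^k,
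\end{gathered}
\end{equation}
where $t\in[0,1]$ is the smallest number for which
\begin{equation}\label{e:damp}
\varepsilon_1\norm{p^k}^2\le\ip{y^k}{p^k},\qquad\norm{y^k}^2\le\varepsilon_2\ip{y^k}{p^k}.
\end{equation}
The value $t=1$ always satisfies \eqref{e:damp}. Then update
\begin{equation}\label{e:bfgs}
B^{k+1}=B^k-\frac{B^kp^k\otimes B^kp^k}{\ip{p^k}{B^kp^k}}+\frac{y^k\otimes y^k}{\ip{y^k}{p^k}} .
\end{equation}
This kind of damping is taken from \cite{CRZ}. It is inactive if $f$ is $\varepsilon_1$-strongly convex with $\varepsilon_2$-Lipschitz gradient. In the first case of \eqref{e:pair}, with $t=0$, formula \eqref{e:bfgs} is the update of \cite{DLM}. The second case costs at most one extra gradient. Its purpose is to correct the matrix along the direction that failed the test \eqref{e:reg}.

\begin{theorem}\label{T:bfgs}
Let $B^k$ be generated by \eqref{e:pair}--\eqref{e:bfgs}, and assume \eqref{e:par} and \eqref{e:res}. Then Assumption \ref{A:dens} holds with the chosen $\Lambda$, with $N_0=1$, and with
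\[
\omega=\frac12\Big(1-\frac{\lambda+\varepsilon_2}{C_*}\Big),\qquad
\hat c=\min\{\hat c_0,\varepsilon_1\exp(-A/\omega)\},\qquad
A=\frac{\lambda+\varepsilon_2}{\varepsilon_1}+\frac{\varepsilon_2}{\lambda}.
\]
\end{theorem}

\begin{proof}
We use the trace and determinant technique of Byrd and Nocedal \cite{BN}, arranged so that the dimension does not appear. Fix $N\ge1$, and let $S$ be the span of the vectors $p^k,y^k$ with $k<N$. By induction, for $k\le N$ the operator $B^k$ leaves $S$ invariant, is positive definite on $S$, and equals $\lambda I$ on $S^\perp$. Traces and determinants are taken on $S$. Put
\[
\mu_k=\frac{\ip{p^k}{B^kp^k}}{\norm{p^k}^2},\qquad\hat\mu_k=\frac{\norm{B^kp^k}^2}{\ip{p^k}{B^kp^k}},\qquad\text{so that}\quad0<\mu_k\le\hat\mu_k .
\]

Summing \eqref{e:bfgs} gives $B^N=\lambda I-Z+Y$, where $Y$ and $Z$ are positive semidefinite of rank at most $N$. Here $\tr Z=\sum_{k<N}\hat\mu_k$ and, by \eqref{e:damp}, $\tr Y\le N\varepsilon_2$. If $\Pi$ is the orthogonal projector onto the range of $Z$, then $0\le\tr(\Pi B^N)\le N\lambda-\tr Z+\tr Y$. Hence
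\begin{equation}\label{e:tr}
\sum_{k<N}\hat\mu_k\le N(\lambda+\varepsilon_2).
\end{equation}
So at most $(1-2\omega)N$ indices $k<N$ satisfy $\hat\mu_k>C_*$.

Next, $\det B^{k+1}/\det B^k=\ip{y^k}{p^k}/\ip{p^k}{B^kp^k}\ge\varepsilon_1/\mu_k$. Therefore
\[
\sum_{k<N}\ln\frac{\varepsilon_1}{\mu_k}\le\ln\det(B^N/\lambda)\le\tr(B^N/\lambda-I)\le\frac{N\varepsilon_2}{\lambda}.
\]
Together with \eqref{e:tr}, this gives
\[
\sum_{k<N}\Big(\frac{\mu_k}{\varepsilon_1}-\ln\frac{\mu_k}{\varepsilon_1}\Big)\le NA .
\]
Every term is positive, and a term with $\mu_k<\hat c$ exceeds $A/\omega$. So at most $\omega N$ indices $k<N$ satisfy $\mu_k<\hat c$.

It follows that at least $\omega N$ indices $k<N$ satisfy both $\mu_k\ge\hat c$ and $\hat\mu_k\le C_*$. We check that each of them is $(\hat c,\Lambda)$-regular. In the first case of \eqref{e:pair} this is clear, since $\hat c\le\hat c_0$. In the second case $p^k$ is a multiple of $d^k$, so $a_k\ge\ip{d^k}{B^kd^k}\ge\hat c\norm{d^k}^2$. Moreover, \eqref{e:res}, the Cauchy--Schwarz inequality and \eqref{e:a} give
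\[
(1-\iota)\norm{g^k}\le\sqrt{C_*\ip{d^k}{B^kd^k}}+\beta\gamma\norm{d^k\one_{J_k}}\le\sqrt{(C_*+\beta\gamma)a_k}=(1-\iota)\Lambda\sqrt{\beta\gamma a_k}.
\]
This is the second inequality in \eqref{e:reg}.
\end{proof}

Theorems \ref{T:main} and \ref{T:bfgs} together give the announced improvement of \cite[Theorem 2]{DLM}.

\begin{corollary}\label{C:bfgs}
Let Assumptions \ref{A:f} and \ref{A:KL} hold; in $\reals^m$, hypotheses (H1) and (H4) suffice. For any $\gamma>0$, run Algorithm \ref{alg} with parameters, directions and matrices as in \eqref{e:par}--\eqref{e:bfgs}. Then the algorithm either stops at a stationary point or generates a sequence of finite length that converges to one, with the complexity bound and the rates of Theorem \ref{T:main}.
\end{corollary}

\section{Examples}

\subsection{PDE-constrained optimization}
Let $X=(0,1)^2$ carry the Lebesgue measure, and let $T$ be the inverse of the negative Dirichlet Laplacian. The control problem tested in \cite{DLM}, with unit diffusion coefficient, corresponds to
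\[
f(x)=\tfrac12\norm{Tx-y_d}^2+\tfrac\alpha2\norm x^2,\qquad\nabla f(x)=\alpha x+T(Tx-y_d),\qquad\alpha>0 .
\]
Since $T$ is bounded from $L^2$ to $L^\infty$, Assumption \ref{A:f} holds with
\[
L=\alpha+\norm T^2,\qquad G=\max\Big\{\alpha,\ \norm T_{L^2\to L^\infty}\sqrt{2\varphi(x^0)}\Big\}.
\]
By strong convexity, Assumption \ref{A:KL} holds with $\theta=1/2$, $\kappa=\sqrt{2\alpha}$ and any $\zeta$, and the limit $\bar x$ is the minimizer. For the BFGS version, \eqref{e:I} is therefore valid with $j=0$ for all $N\ge1$. Since $\kappa^2\bar r=U_0^2\le4\norm{g^0}^2$, it gives
\[
\varphi(x^N)-\min\varphi\le\frac2\alpha\norm{g^0}^2\exp(-bN),\qquad b=\min\Big\{\frac{c\omega}2,\Big(\frac{c\omega}{4C_1}\Big)^2\Big\}.
\]
The same argument applies to self-adjoint discretizations of $T$, with $\nu$ a weighted counting measure of total mass at most one. If their $L^2\to L^\infty$ norms and the initial costs are uniformly bounded, then $b$ is bounded below independently of the mesh.

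\subsection{The acceptance test has to be changed}
The test in \cite{DLM} is the case $\sigma=1$ of
\begin{equation}\label{e:old}
\varphi(x^k+\delta^k(s))\le\varphi(x^k)+\sigma\ip{g^k}{\delta^k(s)}.
\end{equation}
By \eqref{e:exp}, for $\sigma=1$ it says that $R_k(s)\le0$. No $s>0$ satisfies this if $f$ is strictly convex. For nonconvex $f$, the test allows cycling for every $\sigma\in(0,1]$, as we now show.

Let $H=\reals^2$ and $\beta=1$. Using piecewise polynomial cut-off functions, choose a compactly supported semialgebraic $f\in C^2$ that is affine on the discs of radius $1/3$ around $(0,2)$, $(2,2)$ and $(0,3)$. Let its gradients there be $(-3,-1)$, $(0,8)$ and $(0,0)$, and let the values of $\varphi$ at the three centers be $0$, $-5\sigma$ and $\sigma$. For any $\gamma\ge7/\sigma$, put $h=2/(1+\gamma)$, so that $1/\gamma<h<\sigma/3$. Unit steps with $M^kd^k=-g^k$ give the following orbit of period four.
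\[
\begin{array}{c|c|c|c|c|c}
x^k&g^k&B^k&d^k&\varphi(x^k)&\ip{g^k}{\delta^k(1)}\\\hline
(0,2)&(-2,0)&I&(h,0)&0&-2h\\
(h,2)&(-2,0)&I&(2,0)&-2h&-4\\
(2+h,2)&(1,9)&\left(\begin{smallmatrix}2&19\\19&181\end{smallmatrix}\right)&(-10,1)&h-5\sigma&7-h\\
(0,3)&(0,1)&I&(0,-1)&\sigma&-1
\end{array}
\]
Each step satisfies \eqref{e:old}, and both matrices are positive definite. Thus (H1)--(H4) hold, but the sequence does not converge. So \cite[Theorem 2]{DLM} fails as literally stated, however large $\gamma$ is. Its proof uses the additional condition that components of modulus at least $1/\gamma$ keep their sign, and the third step violates this.

\subsection{The Huber weight has to be large enough}
Condition \eqref{e:gamma} can be improved at most by a constant factor. Let $H=\reals^2$, $\rho=1/2$, $W_k=H$, and
\[
f(x)=-\tfrac25\beta x_2,\qquad B^k=\beta\gamma\begin{pmatrix}65&56\\56&50\end{pmatrix}.
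\]
The eigenvalues of $B^k$ are $\beta\gamma$ and $114\beta\gamma$. Assumptions \ref{A:f} and \ref{A:KL} hold, and the origin is the only stationary point.

Put $h=1/(10\gamma)$, and consider a point with $x_1=\frac872^{-n}h$ and $x_2>1/\gamma$, where $n\geq1$. Then $g=\beta(1,\frac35)$ and $d=h(-1,1)$. A trial step $s\ge2^{1-n}$ changes the cost by
\[
\beta\big(\tfrac35sh-x_1\big)\ge\tfrac1{20}\beta x_1>0,
\]
so it is rejected. The step $s=2^{-n}$ is not affected by the projection and changes the cost by $s\ip gd=-\frac25\beta hs$. For all large $n$ it is accepted under either rule, and it replaces $n$ by $n+3$. Started from such a point, Algorithm \ref{alg} converges to $(0,x_1^0+x_2^0)$, which is not stationary.

\section{Conclusions}
The Huber term limits the descent that the orthant projection can destroy. In a regular iteration, a short step must then remove a fixed share of the potential $V_k$. This fact replaces the lower bound on the step sizes, and it is needed only in a positive fraction of the iterations, which a damped BFGS update supplies.

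The complexity bound counts iterations, and hence gradients and linear systems up to a constant factor. It does not count the function values used in backtracking. We have not settled whether Theorem \ref{T:bfgs} remains true when $p^k=x^{k+1}-x^k$ is used in every iteration.

\end{document}
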